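# On the Semilocal Convergence of the Trapezoidal Newton Method under a Lipschitz Condition on the First Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout, following Wu and Zhao, proved that the trapezoidal Newton method converges if $(M+\frac{5N}{3M})\eta\le\frac12$. Here $\eta$ bounds the first Newton step, and $M$, $N$ are affine invariant Lipschitz constants of the first and second derivatives on a convex set containing a suitable ball. We show that in a Hilbert space the Kantorovich condition $M\eta\le\frac12$ is sufficient, with no second derivative, and that this constant is optimal. In an arbitrary Banach space it is sufficient that $M\eta\le0.468$, again with no second derivative, or that $(M+\frac{N}{100M})\eta\le\frac12$. We also construct a smooth operator on $\mathbb R^4$ with the $\ell^1$ norm for which $M\eta<\frac12$ and the method breaks down.

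*Key words and phrases.* Newton-type methods, Kantorovich condition, Hilbert space, Banach space, majorizing sequence, semilocal convergence.

## 1. Introduction

Let $\mathcal X$, $\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. (Complex spaces may be regarded as real ones.) We study the approximation of a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

by the Newton-type method (NTM)

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-2\,\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n)\qquad(n\ge0).$$

This method comes from the trapezoidal rule. It has order three at a regular zero of a smooth operator; see Weerakoon and Fernando [11] and Frontini and Sormani [5]. We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls, and we work under the following hypotheses.

**Conditions 1.1.** *There are $x_0\in\mathcal D$, $\eta>0$ and $M>0$ such that $F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$,*

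$$\|F'(x_0)^{-1}F(x_0)\|\le\eta, \tag{1.2}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le M\|x-y\|\qquad(x,y\in\mathcal D). \tag{1.3}$$

With these data, Newton's method converges if $M\eta\le\frac12$ and $\mathcal D$ contains a suitable ball [7]. The theorem of Wu and Zhao [12] for (NTM) asks for more, as does its affine invariant form due to Argyros and Hilout [1, Theorem 2.1]. There $F$ is twice differentiable with

$$\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le N\|x-y\|\qquad(x,y\in\mathcal D), \tag{1.4}$$

and the convergence criterion is

$$K\eta\le\frac12,\qquad K\ge M+\frac{5N}{3M}. \tag{1.5}$$

The admissible value of $M\eta$ in (1.5) tends to zero as $N/M^2\to\infty$, although (NTM) never evaluates $F''$.

A second criterion, which uses (1.4) together with center-Lipschitz constants, is given in [1, Section 3]. Parida and Gupta [10] used recurrence relations in place of a majorizing function, and in [6] they replaced (1.4) by a general modulus of continuity of $F''$. For related third-order methods see [2], [4], and the analysis under a $\gamma$-condition in [8]. For the two-step Newton method with a frozen derivative, the condition $M\eta\le\frac12$ is known to suffice [9]. We know of no earlier work that decides whether it suffices for (NTM).

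The answer depends on the space. In Section 2 we prove that, under Conditions 1.1 and a ball condition on $\mathcal D$, each of the following is sufficient for convergence:

- **(C1)** $\mathcal X$ is a Hilbert space and $M\eta\le\frac12$;
- **(C2)** $M\eta\le0.468$;
- **(C3)** (1.4) holds and $\big(M+\frac{N}{100M}\big)\eta\le\frac12$.

The constant in (C1) is optimal. Whenever the hypotheses of [1, Theorem 2.1] hold, so do ours, and our error bounds are at least as fine. The cubic bounds of that theorem in fact remain valid with $K=\sqrt{M^2+N/3}$, where $\frac13$ is optimal. Without (1.4) our bounds are of order two, except at the endpoints of (C1) and (C2), where the stated bounds are linear.

In Section 3 we show that $M\eta<\frac12$ is not sufficient in general Banach spaces. The best constant in (C2) therefore lies in $[0.468,\frac12)$. We do not determine its exact value.

The majorizing sequences follow Kantorovich [7], and the renormalization at each step is that of the method of recurrence relations [10]. The new ingredient is the family of identities (2.13), which bounds the next Newton correction directly. The proof in [1] estimates $F(x_{n+1})$ and $F'(x_{n+1})^{-1}$ separately, and this loses a cancellation between them. In the Hilbert case we also add quadratic inequalities with suitable multipliers, a device familiar from performance estimation in optimization [3].

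## 2. Semilocal Convergence Analysis for (NTM)

For $0\le h\le\frac12$ and $\nu\ge0$, define

$$\lambda_1(h)=\frac{2h}3,\qquad \lambda_2(h)=\frac{h^2}{(2-h)(2-3h)}+\frac h{4-h}\Big(1+\frac{h^2}{3(2-3h)}\Big),$$

$$\lambda_3(h,\nu)=\frac{h^2\,(1+\nu\gamma(h))}{(2-h)(2-3h)},\qquad\text{where}\quad \gamma(h)=\frac{(2-h)(8-12h+h^2)}{6(8-h)}\in\Big(0,\frac13\Big].$$

Starting from $t_0=0$ and $\eta_0=\eta$, define

$$h_n=\frac{M\eta_n}{1-Mt_n},\qquad s_n=t_n+\eta_n,\qquad t_{n+1}=t_n+\frac{2\eta_n}{2-h_n},\qquad \eta_{n+1}=\ell_n\eta_n. \tag{2.1}$$

Here $\ell_n$ is the least of the following numbers:

- $\lambda_1(h_n)$, included only if $\mathcal X$ is a Hilbert space;
- $\lambda_2(h_n)$, always included;
- $\lambda_3(h_n,\nu_n)$ with $\nu_n=N(1-Mt_n)/M^2$, included only if (1.4) is assumed.

In particular, $h_0=M\eta$. We begin with the properties of these sequences.

**Lemma 2.1.** *Assume one of* (C1), (C2), (C3). *Then the sequences* (2.1) *are well defined, $h_n\le\frac12$, and $t_n<s_n<t_{n+1}<1/M$. The limit $t_\infty=\lim t_n$ is at most $2.14\,\eta$. Moreover,*

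$$t_\infty-t_n\le\frac{2\eta}{3^n}\,(2h_0)^{2^n-1}\qquad\text{under (C1)}, \tag{2.2}$$

$$t_\infty-t_n\le2.14\,\eta\,(0.389)^n\Big(\frac{h_0}{0.468}\Big)^{2^n-1}\qquad\text{under (C2)}. \tag{2.3}$$

*If* (1.4) *holds and $h_0<\frac12$, then $t_\infty-t_n=O(\rho^{3^n})$ for some $\rho\in(0,1)$.*

*Proof.* As long as $Mt_n<1$ and $h_n\le\frac12$, (2.1) gives

$$1-Mt_{n+1}=(1-Mt_n)\,\frac{2-3h_n}{2-h_n}>0,\qquad h_{n+1}=h_n\,\ell_n\,\frac{2-h_n}{2-3h_n}. \tag{2.4}$$

The sequences are therefore well defined, with the stated ordering, once we show inductively that $h_{n+1}\le h_n$.

*Case* (C1). By (2.4), $h_{n+1}\le2h_n^2\le h_n$. Hence $2h_n\le(2h_0)^{2^n}$ and $\ell_n\le\frac13(2h_0)^{2^n}$. It follows that $t_\infty-t_n\le\frac43\sum_{k\ge n}\eta_k\le2\eta_n$, which gives (2.2).

*Case* (C2). Put $b=0.468$. The functions $\lambda_2(h)/h$ and $(2-h)/(2-3h)$ are increasing, and

$$\lambda_2(b)<0.2399+0.1488<0.389,\qquad 0.389\,\frac{2-b}{2-3b}=\frac{0.595948}{0.596}=:\kappa<1.$$

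So $h_n\le b$ implies $\ell_n\le0.389\,h_n/b$ and $h_{n+1}\le\kappa h_n^2/b$. Consequently $h_n\to0$, $h_n/b\le(h_0/b)^{2^n}$, and

$$t_\infty-t_n\le\frac{2\eta_n}{1.532\cdot0.611}<2.14\,\eta_n. \tag{2.5}$$

This proves (2.3). The same argument applies from any index at which $h_n\le b$.

*Case* (C3). The hypothesis is the case $n=0$ of

$$\nu_nh_n\le50(1-2h_n). \tag{2.6}$$

By the previous case, we need only consider indices with $b<h_n\le\frac12$. For $b\le h\le\frac12$,

$$h(8-12h+h^2)\le8h-\tfrac{23}2h^2\le\tfrac73(1-h),$$

where the last inequality holds because the difference of its two sides has discriminant $-\frac59$. Thus

$$h\gamma(h)\le\frac73\cdot\frac{1.532}{45}\,(1-h)\le0.0795\,(1-h).$$

If (2.6) holds, we obtain $\nu_n\gamma(h_n)h_n^2\le3.975\,(1-h_n)(1-2h_n)$. Since $(2-3h)^2-h^2=4(1-h)(1-2h)$, (2.4) yields

$$\frac{h_{n+1}}{h_n}\le\frac{h_n^2(1+\nu_n\gamma(h_n))}{(2-3h_n)^2}\le1-\frac{1-2h_n}{80}.$$

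Also $\nu_{n+1}\le\nu_n$, so (2.6) holds at $n+1$. If $h_0<\frac12$, the last display shows that $h_n\le b$ after finitely many steps.

In every case $t_\infty\le2.14\,\eta$. This follows from (2.5) if $h_0\le b$, and from $t_\infty\le1/M$ otherwise.

Finally, if $h_0<\frac12$, then $h_n\to0$ in all three cases. Under (1.4) we have $h_{n+1}\le4(1+\nu_0/3)h_n^3$, and (2.5) gives $t_\infty-t_n\le2.14\,h_n/M$ for large $n$. The last assertion follows. □

We can now state the main result.

**Theorem 2.2.** *Assume Conditions* 1.1, *one of* (C1), (C2), (C3), *and*

$$\overline U(y_0,t_\infty-\eta)\subseteq\mathcal D. \tag{2.7}$$

*Then the sequences $\{x_n\}$, $\{y_n\}$ of* (NTM) *are well defined, lie in $\mathcal D\cap\overline U(x_0,t_\infty)$, and converge to a solution $x^\star$ of* (1.1). *For all $n\ge0$,*

$$\|y_n-x_n\|\le s_n-t_n,\qquad\|x_{n+1}-y_n\|\le t_{n+1}-s_n, \tag{2.8}$$

$$\|x_n-x^\star\|\le t_\infty-t_n. \tag{2.9}$$

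*In particular,* (2.2) *and* (2.3) *are error bounds under* (C1) *and* (C2), *respectively. The $R$-order is at least three if* (1.4) *holds and $M\eta<\frac12$.*

*Furthermore, with $r_\pm=(1\pm\sqrt{1-2M\eta})/M$, we have $\|x^\star-x_0\|\le r_-$, and $F$ has no zero other than $x^\star$ in $\mathcal D\cap U(x_0,r_+)$.*

By Lemma 2.1, condition (2.7) holds if $\overline U(y_0,1.14\,\eta)\subseteq\mathcal D$. Under (C1) it is enough that $\overline U(y_0,\eta)\subseteq\mathcal D$.

The proof rests on an estimate for a single step.

**Lemma 2.3.** *Let $G:\mathcal D\to\mathcal X$ have an $L$-Lipschitz derivative. Let $x\in\mathcal D$ satisfy $G'(x)=I$ and $\|G(x)\|\le a$, where $h=La\le\frac12$. Suppose that $y=x-G(x)\in\mathcal D$. Then*

$$x^+=x-2(I+G'(y))^{-1}G(x)$$

*is well defined, and $\|x^+-y\|\le ha/(2-h)$.*

*If also $x^+\in\mathcal D$, then $z=-G'(x^+)^{-1}G(x^+)$ is well defined, and:*

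1. *$\|z\|\le\lambda_1(h)\,a$ if $\mathcal X$ is a Hilbert space;*
2. *$\|z\|\le\lambda_2(h)\,a$;*
3. *$\|z\|\le\lambda_3(h,\nu)\,a$ if $G''$ exists and is $\nu L^2$-Lipschitz.*

*Proof.* Since $\|G'(y)-I\|\le h$, the operator $I+G'(y)$ is invertible. Put $u=y-x$ and $w=x^+-y$. The equation $(I+G'(y))(u+w)=2u$ is equivalent to

$$(G'(y)-I)(u+w)=-2w. \tag{2.10}$$

Therefore

$$\|w\|\le\frac h2\,\|u+w\|,\qquad\text{and hence}\qquad\|w\|\le\frac{ha}{2-h}. \tag{2.11}$$

If $x^+\in\mathcal D$, then $\|G'(x^+)-I\|\le2h/(2-h)<1$, so $z$ exists.

*A family of identities.* For $\xi,\ \xi+d\in\mathcal D$ and $\zeta\in\mathcal X$, let

$$R(\xi,d;\zeta)=G(\xi+d)-G(\xi)+G'(\xi+d)\zeta-G'(\xi)(d+\zeta).$$

Integration by parts expresses this as the Riemann–Stieltjes integral $\int_0^1dH(s)\,[(1-s)d+\zeta]$, where $H(s)=G'(\xi+sd)$. As $H$ is $L\|d\|$-Lipschitz,

$$\|R(\xi,d;\zeta)\|\le L\|d\|\int_0^1\|td+\zeta\|\,dt. \tag{2.12}$$

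The definitions of $u$ and $z$ give

$$R(x,u;\zeta)=G(y)+(G'(y)-I)\zeta,\qquad R(y,w;z)=-G(y)-G'(y)(w+z).$$

For $0\le\sigma\le1$ put $p_\sigma=z+(1-\sigma)w$. Add the last two formulas with

$$\zeta=w+z-\tfrac\sigma2(u+w)=p_{\sigma/2}-\tfrac\sigma2u,$$

and use (2.10). The result is

$$-p_\sigma=R\big(x,u;\,p_{\sigma/2}-\tfrac\sigma2u\big)+R(y,w;z)\qquad(0\le\sigma\le1). \tag{2.13}$$

By (2.11) and (2.12),

$$\|R(y,w;z)\|\le\frac{h^2}{2-h}\,P,\qquad\text{where}\quad P=\int_0^1\|tw+z\|\,dt=\int_0^1\|p_\sigma\|\,d\sigma. \tag{2.14}$$

*Proof of* (1). Put $e=u/3$, $A=w-e$ and $B=z-w$. Take $\sigma=\frac23$ in (2.13). Since $h^2/(2-h)\le h/3$, estimates (2.12) and (2.14) give

$$\Big\|z+\frac w3\Big\|\le2h\left(\frac12\int_0^1\Big\|\Big(3t+\frac23\Big)e+\frac53A+B\Big\|\,dt+\frac16\int_0^1\|(1+t)w+B\|\,dt\right).$$

Apply the Cauchy–Schwarz inequality to the sum of these integrals, with weights $3t+\frac23$ and $1+t$, respectively. The total weight is $\frac12\cdot\frac{13}6+\frac16\cdot\frac32=\frac43$, and

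$$\int_0^1\frac{dt}{3t+\frac23}=\frac13\ln\frac{11}2<\frac{57}{100},\qquad\int_0^1\frac{dt}{1+t}=\ln2<\frac7{10}.$$

We obtain $\frac34\|z+\frac w3\|^2\le4h^2S$, where

$$S=\frac12\left(\frac{13}6\|e\|^2+2\Big\langle e,\frac53A+B\Big\rangle+\frac{57}{100}\Big\|\frac53A+B\Big\|^2\right)+\frac16\left(\frac32\|w\|^2+2\langle w,B\rangle+\frac7{10}\|B\|^2\right).$$

The first inequality in (2.11) reads $\|w\|\le2h\|e+\frac A4\|$. Hence

$$\Phi\le4h^2\Psi,\qquad\text{where}\quad\Phi=\frac34\Big\|z+\frac w3\Big\|^2+\frac19\|w\|^2,\quad\Psi=S+\frac19\Big\|e+\frac A4\Big\|^2. \tag{2.15}$$

Substituting $w=e+A$ and $z=e+A+B$ gives the following coefficients.

| | $\langle e,e\rangle$ | $\langle e,A\rangle$ | $\langle e,B\rangle$ | $\langle A,A\rangle$ | $\langle A,B\rangle$ | $\langle B,B\rangle$ |
|---|---|---|---|---|---|---|
| $\Phi$ | $13/9$ | $26/9$ | $2$ | $13/9$ | $2$ | $3/4$ |
| $\frac13(\langle e,e\rangle-\langle z,z\rangle)$ | $0$ | $-2/3$ | $-2/3$ | $-1/3$ | $-2/3$ | $-1/3$ |
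| $\Psi$ | $13/9$ | $20/9$ | $4/3$ | $151/144$ | $77/60$ | $241/600$ |

Thus

$$\Phi+\frac13\big(\|e\|^2-\|z\|^2\big)-\Psi=\Big\|\frac A4+\frac B{10}\Big\|^2+\frac{\|B\|^2}{200}\ge0. \tag{2.16}$$

Writing $z=(z+\frac w3)-\frac w3$ and using Cauchy–Schwarz again, we get $\|z\|^2\le\frac73\Phi\le3\Phi$. Together with (2.15) and (2.16), this gives

$$(1-4h^2)\|z\|^2\le3(1-4h^2)\Phi\le4h^2\big(\|e\|^2-\|z\|^2\big).$$

Therefore $\|z\|\le2h\|e\|\le\frac23ha$.

*Proof of* (2) *and* (3). By (2.12),

$$\big\|R(x,u;-\tfrac\sigma2u)\big\|\le ha\int_0^1\big|t-\tfrac\sigma2\big|\,dt=\frac{ha}2(1-\sigma)+\frac{ha}4\sigma^2.$$

Under the hypothesis of (3) we can instead use

$$R(x,u;-\tfrac\sigma2u)=\int_0^1\big(t-\tfrac\sigma2\big)\,G''(y-tu)(u,u)\,dt.$$

The part over $[\sigma,1]$ has norm at most $\frac{ha}2(1-\sigma)$. On $[0,\sigma]$ the kernel has mean zero, so we may subtract $G''(y-\frac\sigma2u)$ from $G''(y-tu)$. That part then has norm at most $\nu L^2a^3\sigma^3/12$.

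Set $(k,\epsilon)=(2,\,ha/4)$ for (2), and $(k,\epsilon)=(3,\,\nu h^2a/12)$ for (3). The first term on the right of (2.13) equals $R(x,u;-\frac\sigma2u)+(G'(y)-I)p_{\sigma/2}$. So in both cases

$$\|p_\sigma\|\le\frac{ha}2(1-\sigma)+\epsilon\sigma^k+\frac{h^2}{2-h}P+h\,\|p_{\sigma/2}\|.$$

Iterate this inequality, noting that $p_\sigma$ is bounded and $h<1$. With $E=\epsilon/(1-2^{-k}h)$, we find

$$\|p_\sigma\|\le\frac{ha}{2(1-h)}-\frac{ha\,\sigma}{2-h}+E\sigma^k+\frac{h^2P}{(1-h)(2-h)}. \tag{2.17}$$

Integration over $\sigma\in[0,1]$ gives

$$\frac{(2-3h)P}{(1-h)(2-h)}\le\frac{ha}{2(1-h)(2-h)}+\frac E{k+1}.$$

Insert this into (2.17) at $\sigma=1$, where $p_1=z$. We arrive at

$$\|z\|\le\frac{h^2a}{(2-h)(2-3h)}+E\Big(1+\frac{h^2}{(k+1)(2-3h)}\Big).$$

The right side equals $\lambda_2(h)a$ for $k=2$, and $\lambda_3(h,\nu)a$ for $k=3$. □

*Proof of Theorem 2.2.* We use induction on $n$. Suppose that (2.8) holds for all smaller indices, that $x_n\in\mathcal D$, and that $F'(x_n)$ is invertible with $\|F'(x_n)^{-1}F(x_n)\|\le\eta_n$. These statements are true for $n=0$.

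Then $\|x_n-x_0\|\le t_n$, so (1.3) and the Banach lemma give

$$\|F'(x_n)^{-1}F'(x_0)\|\le\frac1{1-Mt_n}.$$

Thus $G=F'(x_n)^{-1}F$ has an $L$-Lipschitz derivative with $L=M/(1-Mt_n)$. Under (1.4), $G''$ is Lipschitz with constant $N/(1-Mt_n)=\nu_nL^2$.

We have $\|y_n-x_n\|\le\eta_n$ and $\|y_n-y_0\|\le s_n-\eta$, so $y_n\in\mathcal D$ by (2.7). Apply Lemma 2.3 with $x=x_n$, $a=\eta_n$ and $h=h_n$. It shows that $x_{n+1}$ exists and

$$\|x_{n+1}-y_n\|\le\frac{h_n\eta_n}{2-h_n}=t_{n+1}-s_n.$$

Hence $\|x_{n+1}-y_0\|\le t_{n+1}-\eta$, and $x_{n+1}\in\mathcal D$. The second part of the lemma shows that $F'(x_{n+1})$ is invertible and

$$\|F'(x_{n+1})^{-1}F(x_{n+1})\|\le\ell_n\eta_n=\eta_{n+1}.$$

This closes the induction.

By (2.8), both sequences converge to a point $x^\star\in\overline U(y_0,t_\infty-\eta)$, and (2.9) holds. Passing to the limit in $F(x_n)=-F'(x_n)(y_n-x_n)$ gives $F(x^\star)=0$.

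Let $r=\|x^\star-x_0\|$. Taylor's formula with (1.2) and (1.3) gives $r\le\eta+\frac M2r^2$. Since $r\le t_\infty\le1/M$, it follows that $r\le r_-$. If $\bar x\in\mathcal D\cap U(x_0,r_+)$ is a zero of $F$, put $T=\int_0^1F'(x^\star+t(\bar x-x^\star))\,dt$. Then

$$\|F'(x_0)^{-1}T-I\|<\frac M2(r_-+r_+)=1.$$

So $T$ is invertible, and $T(\bar x-x^\star)=0$ forces $\bar x=x^\star$. □

We next compare Theorem 2.2 with [1, Theorem 2.1]. For $K>0$ with $K\eta\le\frac12$, let $t^\star\le t^{\star\star}$ be the zeros of $f(t)=\frac K2t^2-t+\eta$, and put $\theta=t^\star/t^{\star\star}$. Let $\bar t_n$, $\bar s_n$ be the iterates of (NTM) for $f$ with $\bar t_0=0$. It is known [1], [12] that $\bar t_n$ increases to $t^\star$, with

$$t^\star-\bar t_n=\frac{(1-\theta^2)\,\eta}{1-\theta^{3^n}}\,\theta^{3^n-1}\quad\text{if }K\eta<\tfrac12,\qquad t^\star-\bar t_n=\frac{2\eta}{3^n}\quad\text{if }K\eta=\tfrac12.$$

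**Corollary 2.4.** *Assume Conditions* 1.1, (1.4), *and*

$$K\ge\sqrt{M^2+N/3},\qquad K\eta\le\tfrac12,\qquad\overline U(y_0,t^\star-\eta)\subseteq\mathcal D.$$

*Then the hypotheses of Theorem* 2.2 *hold, $r_+\ge t^{\star\star}$, and*

$$\|x_n-x^\star\|\le t_\infty-t_n\le t^\star-\bar t_n\qquad(n\ge0).$$

*Proof.* If (C2) fails, then $1+\nu_0/3\le(0.5/0.468)^2$, so $\nu_0<1$. In that case $(1+\nu_0/100)^2\le1+\nu_0/3$, and (C3) holds. Thus Lemma 2.1 applies.

Put $\bar\eta_n=\bar s_n-\bar t_n$ and $\bar h_n=K\bar\eta_n/(1-K\bar t_n)$. Since $f$ is quadratic, $f(\bar t_{n+1})=\frac K2(\bar t_{n+1}-\bar t_n)(\bar t_{n+1}-\bar s_n)$, and

$$\bar t_{n+1}-\bar t_n=\frac{2\bar\eta_n}{2-\bar h_n},\qquad\bar\eta_{n+1}=\lambda_3(\bar h_n,0)\,\bar\eta_n,\qquad\bar h_{n+1}=\frac{\bar h_n^3}{(2-3\bar h_n)^2}\le\frac12.$$

Suppose that $t_n\le\bar t_n$ and $\eta_n\le\bar\eta_n$, as is the case for $n=0$. Then $h_n^2(1+\nu_n/3)\le\bar h_n^2$. Since $\gamma\le\frac13$, we get $\ell_n\le\lambda_3(\bar h_n,0)$. Hence $\eta_{n+1}\le\bar\eta_{n+1}$ and $t_{n+1}-t_n\le\bar t_{n+1}-\bar t_n$.

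By induction and summation, $t_\infty-t_n\le t^\star-\bar t_n$ for all $n$. The case $n=0$ gives (2.7). Finally, $M\le K$ implies $r_+\ge t^{\star\star}$. □

**Remark 2.5.** (a) Condition (1.5) implies $K^2\ge M^2+\frac{10}3N$. So Corollary 2.4 contains [1, Theorem 2.1]. The criterion of [1, Section 3] uses additional center-Lipschitz data, and we make no general comparison with it.

(b) The constant in (C1) cannot be increased, since the real function $\frac M2x^2-x+\eta$ has no zero when $M\eta>\frac12$. For $M\eta=\frac12$ and $x_0=0$, its errors are exactly $2\eta/3^n$, so the bound (2.2) is attained.

(c) The coefficient $\frac13$ in Corollary 2.4 cannot be lowered. Fix $m,N>0$, and take $F(x)=x-\eta+\frac m2x^2+\frac N6x^3$ on $[-2\eta,2\eta]$, with $x_0=0$ and $M=m+2N\eta$. As $\eta\to0$,

$$x^\star-x_1=\tfrac14\big(m^2+\tfrac N3\big)\eta^3+O(\eta^4),\qquad t^\star-\bar t_1=\tfrac14K^2\eta^3+O(\eta^4).$$

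The error bound therefore fails for small $\eta$ if $K^2=M^2+cN$ with $c<\frac13$.

**Example 2.6.** As in [1, Example 3.4], let $F(x)=x^3-\beta$ and $x_0=1$, here with $0<\beta<1$. Take $\eta=(1-\beta)/3$ and $\mathcal D=\overline U(y_0,\eta)=[1-2\eta,1]$. Then $M=N=2$. Condition (C1) holds for $\beta\ge\frac14$. On the same domain, (1.5) requires $\beta\ge\frac{13}{22}$.

**Example 2.7.** On Euclidean $\mathbb R^d$, let

$$F(x)=x-b-\tfrac12\,Q\,\big(x^{(i)}|x^{(i)}|\big)_{i=1}^d,$$

where $Q$ is a nonzero matrix with $\|Q\|\le1$. Then $F'(x)=I-Q\operatorname{diag}(|x^{(i)}|)$, so we may take $M=1$ at $x_0=0$. By (C1), (NTM) converges whenever $\|b\|\le\frac12$. Results that assume the existence of $F''$ do not apply, because $F''(0)$ does not exist.

## 3. Breakdown of (NTM) under the Kantorovich Condition

We now show that the Hilbert space hypothesis cannot be removed from (C1), and that the term containing $N$ cannot be removed from (C3).

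**Theorem 3.1.** *Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R^4$ with the $\ell^1$ norm. There is a $C^\infty$ operator $F$, with bounded third derivative, such that*

$$F'(0)=I,\qquad\sup_x\|F''(x)\|\le1,\qquad\|F(0)\|<\tfrac12,$$

*and such that* (NTM), *started at $x_0=0$, reaches a point $x_k$ at which $F'(x_k)$ is singular.*

*Proof.* Write $x=(p,q,r,v)$ and $\xi=p+q+r$. Consider

$$F(x)=\Big(p-\eta,\ \ q-g(p),\ \ r-\tfrac12\xi^2+g(p)+\chi(q),\ \ (1-\xi)v+\chi(q)-\psi(v)\Big). \tag{3.1}$$

The functions $g$, $\chi$, $\psi$ will be smooth and will vanish near $0$. Their second derivatives will have compact support and satisfy

$$0\le g''\le1,\qquad0\le\chi''\le1,\qquad|\psi''|\le1. \tag{3.2}$$

Then $F'(0)=I$, $\|F(0)\|=\eta$, and $F'''$ is bounded. We have

$$\partial_p^2F=(0,-g'',g''-1,0),\qquad\partial_q^2F=(0,0,\chi''-1,\chi''),\qquad\partial_v^2F=(0,0,0,-\psi'').$$

Every other second partial derivative is $(0,0,-1,0)$ or $(0,0,0,-1)$. The norm of a bilinear map on $\ell^1$ is the largest norm of its values on pairs of basis vectors. Hence $\|F''\|\le1$.

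Since (NTM) is invariant under invertible linear changes of the variables and of the equations, we may compute in the coordinates $(p,q,\xi,v)$ with the system

$$\Big(p-\eta,\ \ q-g(p),\ \ \xi-\eta-\tfrac12\xi^2+\chi(q),\ \ (1-\xi)v+\chi(q)-\psi(v)\Big).$$

Its Jacobian is lower triangular, with diagonal entries

$$1,\qquad1,\qquad1-\xi,\qquad1-\xi-\psi'(v). \tag{3.3}$$

We take $\eta=\frac12$ until Step 3.

*Step 1: the first two iterations.* Choose $g$ vanishing on $(-\infty,\frac14]$, with $g''\not\equiv0$ supported in $[\frac14,\frac12]$ and satisfying (3.2). Put $q^\star=g(\frac12)$ and $\bar q=\frac14g'(\frac12)$. Then

$$0<q^\star=\int\big(\tfrac12-t\big)g''(t)\,dt<\tfrac14\int g''(t)\,dt=\bar q\le\tfrac1{16}.$$

Choose $\chi$ vanishing on $(-\infty,q^\star]$ and satisfying (3.2), with $\chi''\not\equiv0$ supported in $[q^\star,\bar q]$ and symmetric about the midpoint of this interval. Then

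$$c:=\chi(\bar q)=\tfrac12(\bar q-q^\star)\chi'(\bar q),\qquad0<c<\tfrac1{512}.$$

The function $\psi$ will vanish near $0$ and near $3c$. With $m=\frac14-\frac32c>0.24$, forward substitution gives

$$y_0=\big(\tfrac12,\,0,\,\tfrac12,\,0\big),\qquad x_1=\big(\tfrac12,\,\bar q,\,\tfrac23,\,0\big),$$

$$y_1=\big(\tfrac12,\,q^\star,\,\tfrac56+3c,\,3c\big),\qquad x_2=\Big(\tfrac12,\,q^\star,\,\tfrac23+\frac1{18m},\,\frac c{12m^2}\Big).$$

Thus $x_2=(\frac12,q^\star,1-d_2,v_2)$ with $d_2>0$ and $0<v_2<\frac32c$.

*Step 2: growth of $v$ relative to $1-\xi$.* Let $\vartheta$ be a smooth function supported in $(-1,1)$ and equal to $1$ near $0$. Let $C$ bound the absolute values of the second derivatives of $\vartheta(t)$ and $t\vartheta(t)$. Put

$$\varepsilon_2=\frac{v_2}{d_2},\qquad\delta=\min\Big\{\frac{\varepsilon_2}{20},\ \frac{\varepsilon_2^2}{100\,C}\Big\}.$$

For $n\ge2$ define

$$d_{n+1}=\frac{d_n}3,\qquad v_n'=\frac{v_n}2+\delta d_n,\qquad v_{n+1}=\frac{v_n}3+\frac{16}9\delta d_n. \tag{3.4}$$

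The ratios $\varepsilon_n=v_n/d_n$ satisfy $\varepsilon_{n+1}=\varepsilon_n+\frac{16}3\delta$. We can therefore fix $k>2$ with $\varepsilon_k>10C$.

Since $\delta d_n\le v_n/20$, we have $0<v_{n+1}<0.43\,v_n$ and $0.5\,v_n<v_n'\le0.55\,v_n$. Hence the intervals $J_n=[0.9\,v_n,\,1.1\,v_n]$, $n\ge2$, are pairwise disjoint. They contain none of the points $0$, $3c$, $v_i'$ $(i\ge2)$. Set

$$\psi_0(v)=\sum_{n=2}^{k-1}\delta d_n^2\;\vartheta\Big(\frac{10(v-v_n)}{v_n}\Big).$$

Then $|\psi_0''|\le100C\delta/\varepsilon_2^2\le1$. For $2\le n<k$, we also have $\psi_0(v_n)=\delta d_n^2$ and $\psi_0'(v_n)=\psi_0'(v_n')=0$.

Take $\psi=\psi_0$, and suppose that $x_n=(\frac12,q^\star,1-d_n,v_n)$ with $2\le n<k$. Neither substep of (NTM) changes $p$ or $q$. The increment of $\xi$ is $d_n/2$ from $x_n$ to $y_n$, and $2d_n/3$ from $x_n$ to $x_{n+1}$. The $v$-coordinates $v'$ of $y_n$ and $v^+$ of $x_{n+1}$ are found successively from

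$$d_n(v'-v_n)-\tfrac12d_nv_n=-d_nv_n+\delta d_n^2,$$

$$\tfrac34d_n(v^+-v_n)-\tfrac13d_n(v_n+v')=-d_nv_n+\delta d_n^2.$$

By (3.4), $v'=v_n'$ and $v^+=v_{n+1}$. Induction gives $x_k=(\frac12,q^\star,1-d_k,v_k)$.

*Step 3: breakdown with $\eta<\frac12$.* Keep $g$, $\chi$, $\psi_0$ fixed. All operators inverted in computing $x_k$ are nonsingular at $\eta=\frac12$. So the points $x_0,y_0,\dots,y_{k-1},x_k$ exist and depend continuously on $\eta$ near $\frac12$.

Let $\hat d$ and $\hat v$ be the values of $1-\xi$ and $v$ at $x_k$. Fix $\eta<\frac12$ so close to $\frac12$ that:

- $\hat v>10C\hat d>0$;
- the interval $[0.9\,\hat v,\,1.1\,\hat v]$ meets neither the support of $\psi_0$ nor the set of $v$-coordinates of $x_0,y_0,\dots,x_{k-1},y_{k-1}$.

Finally, put

$$\psi(v)=\psi_0(v)+\hat d\,(v-\hat v)\;\vartheta\Big(\frac{10(v-\hat v)}{\hat v}\Big).$$

The second derivative of the added term is bounded by $10C\hat d/\hat v<1$, so (3.2) holds. The added term changes neither $F$ nor $F'$ at $x_0,y_0,\dots,y_{k-1}$, so (NTM) still reaches $x_k$. There $\psi'(\hat v)=\hat d$, and the last entry of (3.3) vanishes. □

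## Conclusion

Under a Lipschitz condition on $F'$ alone, and a ball condition on the domain, (NTM) converges in Hilbert spaces under the same optimal criterion $M\eta\le\frac12$ as Newton's method. This criterion does not extend to all Banach spaces: the best universal constant is at least $0.468$ and strictly less than $\frac12$. Its exact value remains open. When $F''$ is Lipschitz, the coefficient $\frac53$ in the convergence criterion of [1] and [12] can be replaced by $\frac1{100}$ in every Banach space, with the ball and the error bounds given by Theorem 2.2.
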